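# SEQUENTIAL STOCHASTIC ASSIGNMENT WITH CROSSING MARTINGALE SUCCESS RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the success rates in the sequential stochastic assignment problem form a martingale and keep a fixed order, an optimal policy needs no knowledge of their law. We determine what this knowledge is worth when the order may change. Rates and tasks are nonnegative, integrable, and independent of each other, and the task law is known. For every stationary task sequence we find, up to absolute constants, the worst-case factor lost by the best randomized policy that does not know the law of the rates. With $n$ workers, its largest value is of order $n^{1/3}$ for independent and identically distributed tasks, and of order $n^{1/2}$ for arbitrary tasks. Over stationary sequences whose optimal stopping value is at most $\kappa$ times their mean, its supremum is asymptotic to $\sqrt\kappa$ as $\kappa\to\infty$. The corresponding worst-case factor of the classical threshold policy is exactly $\kappa$.

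*Keywords:* Sequential stochastic assignment; martingale; competitive ratio

2020 Mathematics Subject Classification: Primary 60G40; Secondary 68W27

## 1. Introduction

In the sequential stochastic assignment problem (SSAP) of Derman *et al.* [4], $n$ tasks with independent and identically distributed (i.i.d.) values arrive one at a time. Each must be given on arrival to one of $n$ workers, and no worker can be used twice. A worker with success rate $p$ earns $px$ from a task of value $x$. The optimal policy uses the breakpoints $a_{0,m}=-\infty$, $a_{m,m}=+\infty$, and

$$a_{i,m+1}=\mathbb E[(X_1\vee a_{i-1,m})\wedge a_{i,m}],\qquad 1\le i\le m. \tag{1}$$

When $m$ workers remain, a task with value in $(a_{i-1,m},a_{i,m}]$ goes to the worker with the $i$th smallest rate $p_{(i)}$. The optimal expected reward with these $m$ workers is $\Phi_m(p)=\sum_i a_{i,m+1}p_{(i)}$.

The model has been applied to asset selling [2] and kidney allocation [15]. Kennedy [9] extended the threshold policy to dependent tasks, and Righter [13] let the parameters of the problem move with a Markovian environment. Rates that are random but constant in time are treated in [10]. Yang [16] proved that greedy selection is optimal in a related elimination problem for i.i.d. processes with independent increments. The closest work is that of Baharian *et al.* [3, Theorems 2 and 3]. They showed that threshold policies remain optimal when the rates form a martingale, provided that the order of the rates never changes. In particular, the decision maker need not know how the rates evolve.

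A fixed order excludes many natural martingales. If a rate is the posterior probability that a worker is competent, or the price of an asset, then news can change the ranking. It then pays to keep the workers about whom news is expected, and this requires knowledge of the law of the rates. We ask how much is lost without that knowledge. Let $\rho$ be the best factor that a policy ignorant of this law can guarantee against the optimal policy that knows it. A similar benchmark is used in [8] for unknown arrival orders. Let $\mu$ be the mean task value and $v_k$ the optimal stopping value of the last $k$ tasks. For nonnegative rates independent of a nonnegative, integrable, stationary task sequence, we prove that

$$\frac{\Gamma}{8}\le\rho\le10\,\Gamma,\qquad\text{where }\ \Gamma:=\min_{1\le k\le n}\Big\{\frac nk+\sqrt{\frac{v_k}{\mu}}\Big\}. \tag{2}$$

We also show that the supremum of $\rho$ under the constraint $v_n\le\kappa\mu$ is asymptotic to $\sqrt\kappa$. We know of no earlier guarantee for crossing rates beyond the elementary factor $\kappa$.

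Several ingredients are borrowed. Our policy combines the log-uniform reservation prices of one-way trading [7] with an eviction step modelled on the counter algorithm of Misra and Gries [12]. Its analysis uses the critical-price argument of online matching [1, 5], a leave-one-out coupling as in priority sampling [6], and the dominating martingale of optimal stopping [14]. The last lower bound adapts the rising-price instances of [7].

Section 2 defines the problem and treats three classes of task sequences. Section 3 gives concluding comments.

## 2. Model description

The task values $X_1,\dots,X_n$ are nonnegative and integrable, with $\mu:=n^{-1}\sum_t\mathbb E[X_t]>0$. The rate vectors $P_t=(p_t(1),\dots,p_t(n))$ form a nonnegative martingale independent of the tasks. In period $t$ there are $m_t:=n-t+1$ available workers. A policy chooses one of them, say $i$, on the basis of $X_1,P_1,\dots,X_t,P_t$ and independent randomization, and earns $X_tp_t(i)$. Write $R(\phi)$ for the expected total reward of policy $\phi$, $R^*$ for its supremum, and $M:=\sum_i\mathbb E[p_1(i)]$.

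A policy is *law-free* if it is chosen knowing the law of the tasks but not that of the rates. Thus

$$\rho:=\inf\{c:\text{ some policy }\phi\text{ has }R^*\le cR(\phi)\text{ for every law of the rates}\}.$$

Let $v_k$ be the supremum of $\mathbb E[X_\tau]$ over stopping times of the task sequence with $m_\tau\le k$, and define $\Gamma$ by (2). Note that $\mu\le v_n\le n\mu$. We consider three models.

I. The tasks are i.i.d., and the threshold policy is applied to the current ranking.

II. The tasks have an arbitrary joint law.

III. The task sequence is stationary.

A *task martingale* is a nonnegative martingale $N$ for the filtration of the tasks. Let $\mathcal F_t$ be generated by the tasks and rates up to period $t$, together with all randomization. By independence, $N_tp_t(i)$ is an $\mathcal F_t$-martingale. Hence, for every stopping time $\tau$ and every $\mathcal F_\tau$-measurable $\xi\ge0$,

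$$\mathbb E[\xi N_\tau p_\tau(i)]=\mathbb E[\xi N_np_n(i)]. \tag{3}$$

Let $\phi_u$ assign the workers in uniformly random order. Then

$$R(\phi_u)=\mu M,\qquad R^*\le v_nM. \tag{4}$$

For the inequality, let $\tau_i$ be the period in which a policy assigns worker $i$. By (3), this worker earns $\mathbb E[X_{\tau_i}p_n(i)]$. Given the rates and the randomization, $\tau_i$ is a stopping time of the tasks, so this is at most $v_n\mathbb E[p_1(i)]$.

We use three further facts.

- *Domination.* A nonnegative sequence adapted to the tasks, with optimal stopping value at most $D$, is dominated by a task martingale of mean $D$. Indeed, take the martingale part of its Snell envelope and add a constant.
- *Mixing.* If $R^*\le\sum_jw_jR(\phi_j)$ for every law of the rates, with fixed policies $\phi_j$ and weights $w_j\ge0$, then $\rho\le\sum_jw_j$. Indeed, choose $\phi_j$ with probability proportional to $w_j$.
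- *Averaging.* If the law of the rates is drawn at random from a finite family, then $\rho$ is at least the average of $R^*$ divided by the largest average reward of a law-free policy.

A rate $p$ makes a *fair jump to* $b\ge p$ if it becomes $b$ with probability $p/b$ and $0$ otherwise, independently of everything else. In our examples the rates change only by such jumps. They are independent bounded martingales, and can be rescaled to lie in $[0,1]$.

### 2.1. Model I

Let $\phi_a$ rank the available workers by their current rates and apply the breakpoints (1). This policy is law-free, and it is optimal when the order is fixed [3]. Without that assumption, its worst case is no better than the guarantee that (4) gives to random assignment.

**Theorem 1.** *Let $\kappa>1$. The supremum of $R^*/R(\phi_a)$ over all $n$, all i.i.d. tasks with $v_n\le\kappa\mu$, and all martingale rates with $M>0$ equals $\kappa$.*

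*Proof.* The function $\Phi_m$ is a maximum of linear functions, and so is convex. Backward induction, using Jensen's inequality and the optimality equation for constant rates, gives $R(\phi_a)\ge\mathbb E[\Phi_n(P_1)]\ge\mu M$. By (4), the ratio is at most $\kappa$.

For the converse, take Bernoulli tasks with mean $q=1/\kappa$. The finite breakpoints lie in $(0,1)$ by (1). Thus $\phi_a$ gives each 0 to the worst available worker and each 1 to the best.

Fix $B\ge3$, let $n=Bk$ with $k\to\infty$, and set $p_1(i)=1+i/n^2$. Let $C_j$ consist of the top $\lfloor qjk\rfloor$ and the bottom $jk-\lfloor qjk\rfloor$ workers. These sets increase with $j$. For $1\le j\le B-2$, each worker in $C_j\setminus C_{j-1}$ makes a fair jump to $2/q$ times its rate in period $(j+1)k+1$.

With probability tending to 1, for every such $j$ the first $(j+1)k$ tasks include at least $\lfloor qjk\rfloor$ ones and $jk-\lfloor qjk\rfloor$ zeros. On this event $\phi_a$ assigns every worker before its jump. The rates are bounded uniformly in $n$, so $R(\phi_a)\le qn+o(n)$.

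An informed policy can use the workers outside $C_{B-2}$ in the first $2k$ periods, and those in $C_j\setminus C_{j-1}$ in periods $(j+1)k+1,\dots,(j+2)k$. Each of these blocks has $qk/2+o(k)$ positive workers and $qk+o(k)$ ones, in probability. Giving ones to positive workers and zeros to zero workers, whenever possible, earns at least $k-o(k)$ per block. Hence $R^*/R(\phi_a)\ge\kappa(1-2/B)-o(1)$. Let $B\to\infty$. □

**Remark 1.** The loss can be linear in $n$. Let $n=2k$. Give $k$ workers the constant rate $1+\varepsilon$, and let the others make fair jumps from 1 to $1/\varepsilon$ in period $k+1$. For Bernoulli tasks with mean $q\to0$,

$$R(\phi_a)=nq(1+\varepsilon)+O(q^2),\qquad R^*\ge kq\,\frac{1-(1-\varepsilon)^k}{\varepsilon}+O(q^2),$$

where the second bound follows by using the constant workers first. Letting $\varepsilon\to0$ shows that the worst-case ratio is at least $n/4$.

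### 2.2. Model II

We begin with a loss that no law-free policy can avoid.

**Theorem 2.** *For every task sequence, $\rho\ge\Gamma/8$.*

*Proof.* Let $A$ be a uniformly random set of $k$ workers. All rates equal 1, except that the members of $A$ make fair jumps to $1/\varepsilon$ in period $n-k+1$. A policy that knows $A$ can keep it until then and apply an optimal stopping rule to its best member. Therefore

$$R^*\ge v_k\,\frac{1-(1-\varepsilon)^k}{\varepsilon},$$

and the right-hand side tends to $kv_k$ as $\varepsilon\to0$.

Under a law-free policy, assignments made at rate 1 earn at most $n\mu$. Let $L$ be the set of workers available in period $n-k+1$. Let $U$ be the optimal stopping value of the last $k$ tasks given the first $n-k$, so that $\mathbb E[U]=v_k$. The pair $(L,U)$ is independent of $A$ and the jumps. Hence the other assignments earn at most

$$\sum_i\mathbb E[p_n(i)\mathbf 1\{i\in A\}]\,\mathbb E[U\mathbf 1\{i\in L\}]=\frac{k^2v_k}{n}.$$

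By averaging, $\rho\ge kv_k/(n\mu+k^2v_k/n)$.

Take the least $k$ with $k^2v_k\ge n^2\mu$, which exists since $v_n\ge\mu$. Then $\rho\ge n/(2k)$. If $k>1$, evaluating (2) at $k-1$ gives $\Gamma\le2n/(k-1)\le4n/k$, as required. If $k=1$, then $v_1\le n\mu$ forces $n=1$, where $\rho=1$ and $\Gamma=2$. □

We now construct two law-free policies, $\psi_0$ and $\psi_1$. Fix $r>1$, a task martingale $N$ of mean $D$, and a sequence $Y$ adapted to the tasks with $0\le Y_t\le X_t\wedge N_t$.

Each worker $i$ is independently *reserved at price* $\theta_i\in d\theta$ with probability $d\theta/(r\theta)$, for $r^{-2}<\theta<1$, and is otherwise unreserved. The probability of being reserved is

$$\zeta:=\frac{2\log r}{r}\le\frac2e<\frac34.$$

The *reserve* initially consists of the reserved workers, except that $\psi_1$ starts with an empty reserve if all $n$ workers are reserved. Each worker has a *level*, initially $z_1(i)=r^{-2}$. A uniformly random list of the workers is also drawn. For $h\in\{0,1\}$, policy $\psi_h$ acts as follows in period $t$.

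1. **Sale.** If the *surplus* $p_t(i)(Y_t-\theta_iN_t)$ is positive for some member of the reserve, the member with the largest surplus gets the task.
2. **Release.** Otherwise, if the reserve is nonempty and has $m_t-h$ members, let $\lambda_t$ be the least *credit* $(\theta_i-z_t(i))p_t(i)$ among them. The level of every member $i$ rises by $\lambda_t/p_t(i)$, with $0/0=0$. The member with the least credit gets the task.
3. **Default.** Otherwise, the task goes to the first available worker on the list who is not in the reserve.

Ties are broken by index, and an assigned worker leaves the reserve. By induction, the reserve has at most $m_t-h$ members at the start of period $t$, so the default step is feasible when it is reached. The level of a reserved worker never exceeds its price.

**Lemma 1.** *Let $S$ be the expected reward of $\psi_0$ from sales. For any policy, with assignment times $\tau_1,\dots,\tau_n$,*

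$$\mathbb E\sum_iY_{\tau_i}p_{\tau_i}(i)\le rS+\frac{R(\psi_1)+DM/r}{1-\zeta}+\frac{DM}{r^2}. \tag{5}$$

*Proof.* Run the three policies on the same tasks and rates. Let $\psi_0$ and $\psi_1$ share their draws, and let the given policy randomize independently of them. Let $\beta_s$ be the winning surplus and $\lambda_s$ the least credit under $\psi_1$ in period $s$. They are set to 0 if there is no sale or no release, respectively. Let $\beta_s^i$ and $\lambda_s^i$ be the same quantities when the draw of worker $i$ is replaced by 'unreserved'. Define

$$\hat z_t(i):=r^{-2}+\sum_{s<t,\ p_s(i)>0}\frac{\lambda^i_s}{p_s(i)}.$$

Fix $i$, condition on everything except its draw, and put $t=\tau_i$. Suppose that $N_tp_t(i)>0$. Almost surely, $p_s(i)>0$ for all $s\le t$, since a nonnegative martingale cannot leave 0.

Compare $\psi_0$, with $i$ reserved at price $\theta$, and $\psi_1$, with $i$ unreserved. Suppose that $i$ is still in the first reserve at the start of period $s\le t$. We claim that the two reserves then differ only by $i$, that their common members have equal levels, and that $i$ has level $\hat z_s(i)$. This holds for $s=1$. A sale of another worker in the first run is a sale of the same worker in the second. If the first run has no sale, neither has the second, and the first reserve has $m_s$ members exactly when the second has $m_s-1$. Thus a release of another worker also occurs in both runs, with the same least credit, and a default step occurs in both runs together. The claim follows by induction.

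If $\psi_0$ releases $i$ in a period $s<t$, then $(\theta-\hat z_s(i))p_s(i)\le\lambda_s^i$, and so $\theta\le\hat z_t(i)$. If $i$ is still in the reserve in period $t$, it is sold provided that

$$\theta<\theta^*:=\frac{Y_t-\beta_t^i/p_t(i)}{N_t}.$$

Hence $i$ is sold by period $t$ whenever $\hat z_t(i)<\theta<\theta^*$. Let $\xi_i=\theta_i$ if $\psi_0$ sells $i$ by period $\tau_i$, and $\xi_i=0$ otherwise. Since $\hat z_t(i)\ge r^{-2}$ and $\theta^*\le1$, the conditional mean of $\xi_i$ is at least $(\theta^*-\hat z_t(i))/r$.

Multiply by $rN_tp_t(i)$ and take expectations. As $Y_tp_t(i)=0$ when $N_tp_t(i)=0$, we obtain

$$\mathbb E[Y_{\tau_i}p_{\tau_i}(i)]\le r\,\mathbb E[\xi_iN_{\tau_i}p_{\tau_i}(i)]+\mathbb E[\beta^i_{\tau_i}]+\mathbb E[\hat z_{\tau_i}(i)N_{\tau_i}p_{\tau_i}(i)]. \tag{6}$$

We sum each term over $i$. Let $\sigma_i$ be the assignment time of $i$ under $\psi_0$. Applying (3) at $\tau_i$ and then at $\sigma_i$ gives

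$$\mathbb E[\xi_iN_{\tau_i}p_{\tau_i}(i)]\le\mathbb E[\theta_iN_{\sigma_i}p_{\sigma_i}(i);\ i\text{ is sold}].$$

A sale requires $\theta_iN_{\sigma_i}<X_{\sigma_i}$, so the first terms in (6) sum to at most $rS$.

The variables $\beta^i$, $\lambda^i$, $\tau_i$, and $N$ are jointly independent of the draw of worker $i$. Moreover, $(\beta^i,\lambda^i)=(\beta,\lambda)$ when $i$ is unreserved. Since $\tau_1,\dots,\tau_n$ is a permutation of the periods,

$$\sum_i\mathbb E[\beta^i_{\tau_i}]\le\frac{\mathbb E\sum_s\beta_s}{1-\zeta}\le\frac{R(\psi_1)}{1-\zeta}.$$

By (3) and the same independence, the third terms sum to at most

$$\frac{DM}{r^2}+\sum_{s<n}\sum_i\mathbb E[\mathbf 1\{\tau_i>s\}\lambda_s^iN_s]\le\frac{DM}{r^2}+\frac1{1-\zeta}\sum_{s<n}(n-s)\mathbb E[\lambda_sN_s].$$

At a release in period $s$, the reserve of $\psi_1$ has exactly $n-s$ members. Its levels therefore satisfy $(n-s)\lambda_s=\sum_j(z_{s+1}(j)-z_s(j))p_s(j)$. One more use of (3) yields

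$$\begin{aligned}\sum_{s<n}(n-s)\mathbb E[\lambda_sN_s]&=\sum_j\mathbb E[(z_n(j)-r^{-2})N_np_n(j)]\\&\le\sum_j\mathbb E[\theta_j;\ j\text{ is reserved}]\,D\,\mathbb E[p_1(j)]\le\frac{DM}{r}.\end{aligned}$$

This proves (5). □

If $D\ge\mu$, put $K=\sqrt{D/\mu}$ and $r=2K$. Then (4) and (5) give

$$\mathbb E\sum_iY_{\tau_i}p_{\tau_i}(i)\le2K\,R(\psi_0)+4R(\psi_1)+(2K+1)R(\phi_u). \tag{7}$$

**Theorem 3.** *For every task sequence, $\rho\le4\sqrt{v_n/\mu}+5$. The supremum of $\rho$ over all task sequences of length $n$ lies between $\sqrt n/8$ and $4\sqrt n+5$.*

*Proof.* Take $Y=X$ and a dominating task martingale of mean $v_n$, and apply mixing to (7). The second upper bound follows from $v_n\le n\mu$. The sequence $(0,\dots,0,1)$ has $\Gamma=1+\sqrt n$, so Theorem 2 gives the lower bound. □

### 2.3. Model III

For stationary tasks, Theorem 2 gives the correct order for every task law. The additional ingredient is a policy for tasks of comparable size that arrive while many workers remain.

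**Lemma 2.** *Let $N$ be a task martingale and $1\le k\le n$. Call period $t$ flagged if $m_t\ge k$ and $N_t<X_t\le4N_t$. There is a law-free policy $\chi$ such that the expected reward of any policy in flagged periods is at most $(5n/k)R(\chi)$.*

*Proof.* Policy $\chi$ draws a uniformly random set $H$ of $k$ workers. In a flagged period it uses the best available worker. In any other period it uses a worker outside $H$ if it can, which is always the case when $m_t>k$.

Let $\sigma_i$ and $\tau_i$ be the assignment times under $\chi$ and the other policy. Suppose that $i\in H$ and $\tau_i$ is flagged. Either $i$ is available to $\chi$ in period $\tau_i$, or $\sigma_i$ is an earlier flagged period. Hence $X_{\tau_i}p_{\tau_i}(i)$ is at most the reward of $\chi$ in period $\tau_i$ plus

$$4N_{\tau_i}p_{\tau_i}(i)\mathbf 1\{\sigma_i<\tau_i,\ \sigma_i\text{ is flagged}\}.$$

By (3), the mean of this term is at most $4\mathbb E[N_{\sigma_i}p_{\sigma_i}(i);\ \sigma_i\text{ is flagged}]\le4\mathbb E[X_{\sigma_i}p_{\sigma_i}(i)]$. Summing over $i$ bounds the other policy's flagged reward from $H$ by $5R(\chi)$. The set $H$ is independent of that policy and contains each worker with probability $k/n$. □

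**Theorem 4.** *For every stationary task sequence, $\Gamma/8\le\rho\le10\,\Gamma$.*

*Proof.* Only the upper bound remains. Fix $k$, and divide the periods into $I_0=\{t:m_t\le k\}$ and $I_j=\{t:2^{j-1}k<m_t\le2^jk\}$, $j\ge1$.

For a block $I$ of at most $k$ consecutive periods, every stopping time of the tasks satisfies $\mathbb E[X_\tau;\tau\in I]\le v_k$. To see this, replace $\tau$ by the last period of $I$ when $\tau\notin I$, and use stationarity to shift that period to $n$. For $j\geq 1$, the set $I_j$ is a union of at most $2^{j-1}$ such blocks. The sequence equal to $4^{-j}X_t$ on $I_j$ therefore has optimal stopping value at most

$$v_k+\sum_{j\ge1}4^{-j}2^{j-1}v_k=\tfrac32v_k=:D.$$

Let $N$ be a task martingale of mean $D$ that dominates it. Stationarity also gives $v_k\ge\mu$.

The reward from tasks with $X_t\le N_t$ is bounded by (7), with $Y_t=X_t\mathbf 1\{X_t\le N_t\}$. Any other task satisfies $4^{l-1}N_t<X_t\le4^lN_t$ for some $l\ge1$. Its period lies in some $I_j$ with $j\ge l$, so $m_t>2^{l-1}k$. Apply Lemma 2 with $4^{l-1}N$ and $2^{l-1}k$, for each $l$ with $2^{l-1}k<n$. By mixing,

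$$\rho\le4\sqrt{\frac{3v_k}{2\mu}}+5+\sum_{l\ge1}\frac{5n}{2^{l-1}k}\le10\sqrt{\frac{v_k}\mu}+\frac{10n}k.\qquad\square$$

**Corollary 1.** *Suppose that the tasks are i.i.d.*

(i) *The supremum of $\rho$ over task distributions lies between $n^{1/3}/8$ and $25n^{1/3}$.*

(ii) *For a fixed distribution, $\rho$ is bounded in $n$ if and only if the tasks are bounded.*

(iii) *As $n\to\infty$, $\rho$ is of order $\sqrt{\log n}$ for exponential tasks. It is of order $n^{1/(2\gamma+1)}$ if $\mathbb P\{X_1>x\}=x^{-\gamma}$ for $x\ge1$, where $\gamma>1$.*

*Proof.* For the upper bound in (i), use $v_k\le k\mu$ and $k=\lceil n^{2/3}\rceil$. For Bernoulli tasks with mean tending to 0, $v_k/\mu\to k$, and $\min_k(n/k+\sqrt k)\ge n^{1/3}$.

For (ii), note that $v_k$ increases to the essential supremum of $X_1$, and that

$$\min\Big\{\sqrt n,\sqrt{v_{\lceil\sqrt n\rceil}/\mu}\Big\}\le\Gamma\le1+\sqrt{v_n/\mu}.$$

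For (iii), the prophet inequality [11] places $v_k$ between $\frac12\mathbb E[\max_{t\le k}X_t]$ and $\mathbb E[\max_{t\le k}X_t]$. Thus $v_k$ is of order $1+\log k$ or $k^{1/\gamma}$, respectively, and it remains to minimize in (2). □

The last theorem is the counterpart of Theorem 1 for the best law-free policy. It identifies the leading constant.

**Theorem 5.** *Let $\bar\rho(\kappa)$ be the supremum of $\rho$ over all $n$ and all stationary task sequences with $v_n\le\kappa\mu$. Then $\bar\rho(\kappa)/\sqrt\kappa\to1$ as $\kappa\to\infty$. The same holds if only i.i.d. tasks are allowed.*

*Proof.* **Upper bound.** Let $N$ dominate $X$ and have mean $D=\kappa\mu$. Put $k=\lfloor n\kappa^{-1/4}\rfloor$, $r=\sqrt\kappa$, and $Y_t=X_t\mathbf 1\{m_t\le k\}$.

Policy $\psi_0$ makes no sales in the first $n-k$ periods. An unreserved worker among the first $n-k$ on the list is therefore assigned by default, in a period determined by the draws alone. It follows that

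$$R(\psi_0)\ge S+(1-\zeta)(1-\kappa^{-1/4})\mu M.$$

By (5), the reward of any policy in the last $k$ periods is at most

$$\frac{\sqrt\kappa\,R(\psi_0)}{(1-\zeta)^2(1-\kappa^{-1/4})}+4R(\psi_1)+R(\phi_u).$$

In the earlier periods, tasks with $X_t\le N_t/\kappa$ contribute at most $\mu M=R(\phi_u)$, by (3). The others satisfy $4^{-j}N_t<X_t\le4^{1-j}N_t$ for some $1\le j\le\lceil\log_4\kappa\rceil$. Lemma 2 covers each $j$ with weight $5n/(k+1)\le5\kappa^{1/4}$. By mixing,

$$\rho\le\sqrt\kappa+O(\kappa^{1/4}\log\kappa).$$

**Lower bound.** Fix $q\in(0,1)$ and $J\ge1$. Put $s_j=q^{J-j}$ for $1\le j\le J$, and $\alpha=(1-q)/\sqrt\kappa$. Take $\kappa$ so large that $s_1>1/\kappa$ and $J\alpha\le\frac12$. Let $1/\varepsilon\ge4$ be an integer.

The tasks are i.i.d. Each equals $s_j$ with probability $\varepsilon^{2j}$, for $1\le j\le J$, and $1/\kappa$ otherwise. Thus $v_n\le1\le\kappa\mu$, and $\mu\to1/\kappa$ as $\varepsilon\to0$.

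For $0\le j\le J$, put $b_j=\varepsilon^{-(j+1)^2}$ and $T_j=n/b_j$, where $n\to\infty$ through multiples of $b_J$. Phase 0 consists of the periods with $m_t>T_0$. For $0<j<J$, phase $j$ consists of those with $T_j<m_t\le T_{j-1}$. The remaining periods form phase $J$.

The law of the rates is drawn as follows. Choose disjoint cohorts $A_1,\dots,A_J$ of $k=\lfloor\alpha n\rfloor$ workers each, uniformly at random. With $c=J+1-d$, give each member of $A_d$ an independent *height* $\ell\in\{c,\dots,J\}$, where

$$\mathbb P\{\ell\ge j\}=q^{j-c},\qquad c\le j\le J.$$

All rates start at 1. A member of $A_d$ is *activated* when $m_t=dk+T_0$, at which time it makes a fair jump to $b_0$. While its rate is positive, it makes a fair jump to $b_j$ in the first period of phase $j$, for $1\le j\le\ell$. Workers outside the cohorts keep rate 1.

First consider a policy that knows the cohorts and heights. Call a cohort member *live* if its rate is positive. The policy gives a task of value $s_j$ in phase $j$ to a live worker of height $j$, if one is available. It gives every other task to a worker who is not live, if possible. By the law of large numbers, the following hold with probability tending to 1.

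- For $0\le j\le J$, at most $T_j$ workers ever reach $b_j$. Their mean number is at most $T_j/2$.
- For $1\le j\le J$, at least $T_j$ periods with $T_j<m_t\le T_{j-1}$ bring the value $s_j$. Their mean number is at least $2T_j$.

On this event fewer than $m_t$ available workers are live throughout phase 0. Indeed, fewer than $m_t-T_0$ await activation, and at most $T_0$ have survived it. By induction on $j$, while $T_j<m_t\le T_{j-1}$ the available live workers have all reached $b_j$, so there are at most $T_j<m_t$ of them. None is forced onto another task, and each one of height $j$ receives a task of value $s_j$ in these periods.

For a member of $A_d$,

$$\mathbb E[s_\ell]=s_c+\sum_{j=c+1}^J(s_j-s_{j-1})q^{j-c}=q^{d-1}\big(1+(d-1)(1-q)\big).$$

A worker of height $\ell$ reaches $b_\ell$ with probability $1/b_\ell$, and the rates are bounded uniformly in $n$. The average of $R^*/n$ is therefore at least

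$$\alpha\sum_{d=1}^Jq^{d-1}\big(1+(d-1)(1-q)\big)-o(1). \tag{8}$$

Now consider a law-free policy, and average over the cohorts and heights. Assignments made at rate 1 earn at most $n\mu$. Set $s_0=b_{-1}=0$. For an activated worker $i\in A_d$ and a period $t$ in phase $j$, define

$$W_t(i):=b_j\max\{s_j,q^{d-1}\}\mathbf 1\{p_t(i)=b_j\}.$$

Activation reveals the cohort, and from then on $W_t(i)$ is a martingale for the observed history. To check this, consider a worker with rate $b_j$ at the end of phase $j<J$. If $j<c$, it is certain to make another fair jump, and the maximum remains $q^{d-1}$. If $j\ge c$, it makes another fair jump with conditional probability $q$, and $qs_{j+1}=s_j$. Finally, once $W_t(i)$ is 0 it stays 0.

Just before its activation, $A_d$ is uniform among the at least $n-Jk$ workers not yet activated. The mean number of its members still available is thus at most $k(dk+T_0)/(n-Jk)$. By optional stopping, for each such member the mean of $W$ at its assignment time is $q^{d-1}$.

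In phase $j$, every activated worker satisfies

$$X_tp_t(i)\le W_t(i)+\frac{p_t(i)}\kappa+e_t,$$

where

$$e_t:=b_j\mathbf 1\{X_t>s_j\vee\kappa^{-1}\}+b_{j-1}\mathbf 1\{X_t>\kappa^{-1}\}.$$

The two events have probabilities at most $2\varepsilon^{2j+2}$ and $2\varepsilon^2$, and phase $j$ has at most $n\varepsilon^{j^2}$ periods. Hence $\sum_t\mathbb E[e_t]\le4(J+1)\varepsilon n$. The terms $p_t(i)/\kappa$ contribute at most $Jk/\kappa$. The average reward divided by $n$ is therefore at most

$$\mu+\frac{J\alpha}\kappa+\sum_{d=1}^Jq^{d-1}\frac{\alpha(d\alpha+\varepsilon)}{1-J\alpha}+4(J+1)\varepsilon. \tag{9}$$

Divide (8) by (9), let $n\to\infty$, and then let $\varepsilon\to0$. Since $\sum_{d\ge1}dq^{d-1}=(1-q)^{-2}$,

$$\frac{\bar\rho(\kappa)}{\sqrt\kappa}\ge\frac{(1-q)\sum_{d=1}^Jq^{d-1}\big(1+(d-1)(1-q)\big)}{1+J\alpha+(1-J\alpha)^{-1}}.$$

As $\kappa\to\infty$ and then $J\to\infty$, the right-hand side tends to $(1+q)/2$. Let $q\to1$. □

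**Remark 2.** The policies behind the upper bounds use only the rates of workers who are still available. The lower bounds hold even for policies that continue to observe assigned workers. Theorems 2–5 therefore hold under either convention.

## 3. Conclusion

When martingale success rates keep their order, knowledge of their law has no value [3]. When they may cross, its worst-case value for stationary tasks is given by (2), up to absolute constants. Under the constraint $v_n\le\kappa\mu$, applying the classical breakpoints to the current ranking can lose the full factor $\kappa$. A mixture of policies built around a randomly priced reserve loses at most $(1+o(1))\sqrt\kappa$, and no law-free policy improves the leading term.

The constants in Theorems 3 and 4 have not been optimized, and the leading constants for the orders $n^{1/3}$ and $n^{1/2}$ remain open. Our lower bounds use large relative jumps, so smaller losses may be possible under a bound on volatility. Rates that depend on the realized tasks are not covered, since (3) relies on independence.
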